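# A Converse Theorem for Convex Lyapunov Functions and the Robustness Measure They Certify in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Lyapunov functions make it tractable to certify that a power system respects its angle and frequency constraints under bounded disturbances. When the search for such a function fails, the cause may be the chosen parametrization or convexity itself. In this paper, we characterize what convex Lyapunov functions can prove. For a continuous system on a compact convex domain, with disturbances in a compact set, the only obstructions are approximate steady states of diffusively coupled networks of copies of the system. Globally, $\dot x=f(x)+\eta$ has a convex input-to-state Lyapunov function if and only if the steady states of all these networks obey one common gain bound. For the swing equations, with the decrease condition imposed throughout the angle constraints, the best disturbance bound certified by any convex function is obtained exactly by replacing the time derivative with a directed graph Laplacian. This bound equals the true margin for linear and sector models of the power flow. It can be smaller by an unbounded factor for two machines with sinusoidal coupling. Finally, when inertia is proportional to damping, scaling down all inertias by a common factor preserves the certified disturbance bound and angle limits, provided that the frequency limits are widened by an explicit factor.

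**Index Terms.** Power systems, converse Lyapunov theorems, convexity, input-to-state stability, low inertia.

## I. Introduction

Renewable generation exposes the power grid to persistent fluctuations while removing part of its rotating mass. Operators therefore need to know how large a disturbance the post-fault system can absorb before an angle or frequency limit is reached. Aolaritei, Lee, Vu and Turitsyn [1] addressed this question with Lyapunov functions that are convex on the whole state space, building on the function family of [2]. Convexity reduces the comparison of level sets with the constraints to convex programs. A related input-output certificate is given in [3].

These certificates are sufficient conditions, and they leave open how much a better convex function could achieve. Classical converse theorems, including the one for Input-to-State Stability (ISS) [4], do not produce convex functions. Convexity is no restriction for linear differential inclusions [5] or switched linear systems [6]. For nonlinear systems it is a restriction. Jongeneel and Schwan [7] showed that a convex Lyapunov function for $\dot x=f(x)$ forces $f(x)\neq\lambda x$ for all $x\ne0$ and $\lambda\ge0$, and they noted that the nonlinear case is not completely understood. We are not aware of an earlier necessary and sufficient condition.

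This paper makes the following contributions.

- First, we prove a *converse theorem for convex Lyapunov functions*. On a compact convex domain, we identify the smallest set to which such a function can confine the disturbed dynamics (Theorem 1). For additive inputs on the whole space, a convex ISS-Lyapunov function exists exactly when a static inequality holds for all directed graph Laplacians (Theorem 2). The obstruction of [7] is the case of a two-node graph.

- Second, we determine the *best robustness measure available to convex certificates* whose decrease condition holds throughout the angle constraints, as in [1] (Theorem 3). It equals the true margin when the power flow is linear in the angles, with possibly uncertain gains (Theorem 4). For sinusoidal power flow the ratio between the two is unbounded (Section V).

- Third, we show that *convex certification survives a uniform loss of inertia* when inertia is proportional to damping (Theorem 5). The disturbance bound and the angle limits are kept, and the frequency limits widen by an explicit factor. Earlier studies of the role of inertia, such as [8], [9], compute poles, norms and step responses of linearized models. Our result covers nonlinear and lossy networks under arbitrary bounded disturbances.

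Several ingredients are classical. The compatibility of convex sets with diffusion goes back to Weinberger [10]. The Laplacian equation below is a time-reversed nonlinear relative of the vertex condition for invariant polytopes [11]. Our construction by a countable sum follows the pattern of Conley's theorem [12], and its passage from convex sublevel sets to convex functions is reminiscent of Afriat's theorem [13].

Section II presents the model and the problem. Section III proves the converse theorems, and Section IV applies them to the robustness measure. Section V studies a two-machine system, and Section VI concludes.

## II. Power System Model

We write $|\cdot|$ for the Euclidean norm and $p\cdot x$ for the scalar product. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A function is *quasiconvex* if its sublevel sets are convex.

A *Laplacian* is a square matrix $\Lambda$ of any size $N$, with zero row sums and off-diagonal entries $-a_{kl}\le 0$. It need not be symmetric. It acts on a list of vectors $x^1,\dots,x^N$ by
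$$(\Lambda x)^k=\sum_{l\ne k} a_{kl}\,(x^k-x^l).$$
A matrix is *stochastic* if it is nonnegative with unit row sums. We use the standard fact that $(I+\Lambda)^{-1}$ is stochastic for every Laplacian $\Lambda$.

### A. Swing equation model

Let $\theta\in\mathbb R^n$ be the deviation of the rotor angles from a post-fault equilibrium $\theta^*$, with an infinite bus as reference. The state $x=(\theta,\omega)$ obeys
$$\dot\theta=\omega,\qquad M\dot\omega+D\omega+G(\theta,v)=\eta. \tag{1}$$
The matrices $M$ and $D$ are diagonal, with entries $m_i,d_i>0$. The disturbance $\eta$ is measured in an arbitrary fixed norm $\|\cdot\|$. The parameter $v$ ranges over a compact set and may vary measurably in time. The map $G$ is continuous, locally Lipschitz in $\theta$ uniformly in $v$, and satisfies $G(0,v)=0$.

The lossless model of [1], with incidence matrix $E$ and line capacities $Y$, is
$$G=EY\big[\sin E^T(\theta^*+\theta)-\sin E^T\theta^*\big].$$
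Transfer conductances are also allowed. We call the model *linear* if $G(\theta,v)=L(v)\theta$. This includes the linearization and the sector model $G=EY\operatorname{diag}(v)E^T\theta$, where $v$ lies in a box.

The operational constraints form the set $\mathcal S=\mathcal P\times\Omega$. Here $\mathcal P$ is a compact convex set of angles with $0$ in its interior, and $\Omega=\{\omega:|\omega_i|\le\overline\omega_i\ \forall i\}$ with $\overline\omega_i>0$.

### B. Networks of copies

The converse theorem holds for any system
$$\dot x=f(x,w),\qquad x\in\mathbb R^d,\quad w\in\mathcal W, \tag{2}$$
with $f$ continuous and $\mathcal W$ a nonempty compact subset of a Euclidean space. For (1) at disturbance level $\rho$, we take $w=(v,\eta)$ with $\|\eta\|\le\rho$. We write $\dot V=\nabla V(x)\cdot f(x,w)$.

Couple $N$ copies of (2) by $\dot x^k=f(x^k,w^k)-(\Lambda x)^k$. Each node is a copy of the entire system, so this graph is unrelated to the transmission network. The steady states satisfy
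$$(\Lambda x)^k=f(x^k,w^k),$$
which is (2) with $\Lambda$ in place of $d/dt$.

**Lemma 1.** *Let $V$ be $C^1$ and quasiconvex. If $k$ maximizes $V(x^k)$, then $\nabla V(x^k)\cdot(\Lambda x)^k\ge0$.*

*Proof.* On the segment from $x^k$ to $x^l$ we have $V\le V(x^k)$. Hence $\nabla V(x^k)\cdot(x^k-x^l)\ge0$ for every $l$. ∎

Fix a compact convex domain $\mathcal D$ and a nonempty compact set $\mathcal X_f\subseteq\mathcal D$ of fault-cleared states.

**Definition 1.** An *$\varepsilon$-steady state* consists of a Laplacian $\Lambda$ and nodes $x^k$ within distance $\varepsilon$ of $\mathcal D$, each labelled in one of two ways:

- an *anchored* node lies within distance $\varepsilon$ of $\mathcal X_f$;
- a *free* node satisfies $|(\Lambda x)^k-f(x^k,w^k)|\le\varepsilon$ for some $w^k\in\mathcal W$.

Let $K_\varepsilon$ be the closed convex hull of all nodes of all $\varepsilon$-steady states. The *core* is $K=\bigcap_{\varepsilon>0}K_\varepsilon$.

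The core is compact and convex, and $\mathcal X_f\subseteq K\subseteq\mathcal D$. By compactness, every neighborhood of $K$ contains $K_\varepsilon$ for small $\varepsilon$. No equation is imposed at an anchored node, so we always take its row of $\Lambda$ to be zero.

### C. Problem formulation

**Definition 2.** Let $\mathcal X_f\subseteq\mathcal S$. A *convex certificate of level $\rho$* for (1) is a convex $C^1$ function $V$ on $\mathbb R^{2n}$ such that:

1. the set $\mathcal X=\{V\le0\}$ satisfies $\mathcal X_f\subseteq\mathcal X\subset\operatorname{int}\mathcal S$;
2. $\dot V<0$ whenever $\theta\in\mathcal P$, $V(x)>0$ and $\|\eta\|\le\rho$, for every $v$.

The set $\mathcal X$ is then invariant, so no disturbed trajectory starting in $\mathcal X_f$ violates the constraints.

For $\mathcal X_f=\{0\}$ we compare two numbers. The *convex margin* $\overline\eta_{\rm cvx}$ is the supremum of the levels that admit a convex certificate, and is zero if there are none. The *true margin* $\overline\eta_*$ is the supremum of the $\rho$ for which all trajectories from $0$ with $\|\eta(t)\|\le\rho$ stay in $\mathcal S$. Clearly $\overline\eta_{\rm cvx}\le\overline\eta_*$. The bound of [1, Theorem 2] comes from one particular family of convex certificates.

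Our problem is to decide when a convex certificate exists, and to determine $\overline\eta_{\rm cvx}$.

## III. Existence of Convex Lyapunov Functions

In this section we work with the general system (2). We first show that certain convex sets generate steady states of networks. We then show that these sets are the only obstruction to a convex Lyapunov function.

### A. Outflowing sets

Call a nonempty compact convex set $C$ *outflowing relative to* a set $Z$ if every nonzero linear functional $p\cdot x$ has a maximizer $y$ on $C$ such that
$$y\in Z\qquad\text{or}\qquad p\cdot f(y,w)\ge0\ \text{ for some }w\in\mathcal W.$$
This property does not depend on the choice of scalar product. In the next lemma the scalar product is arbitrary.

**Lemma 2.** *Let $C$ be outflowing relative to $Z$. Let $A$ be a linear map with $u\cdot Au=|u|^2$ for all $u$, and let $r>0$. There are finitely many points $y^k\in C$, unit vectors $u^k$, and a Laplacian $\Lambda$ with the following properties.*

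1. *The convex hull of the points $x^k=y^k+ru^k$ contains $C$.*
2. *For each $k$, either $y^k\in Z$, or $(\Lambda x)^k=f(y^k,w^k)+rAu^k$ for some $w^k\in\mathcal W$.*

*Proof.* Let $\{u^k\}$ be a finite $\delta$-net of the unit sphere. Choose a maximizer $y^k$ of $u^k\cdot x$ on $C$ with either $y^k\in Z$ or $u^k\cdot f(y^k,w^k)\ge0$. Put $h(p)=\max_{y\in C}p\cdot y$ and $\Delta=r+\operatorname{diam}C$.

Given a unit vector $p$, choose $l$ with $|p-u^l|\le\delta$. For every $y\in C$,
$$p\cdot(y-y^l)\le(p-u^l)\cdot(y-y^l)\le\delta\operatorname{diam}C.$$
Since $p\cdot u^l\ge1-\delta$, it follows that
$$\max_l\ p\cdot x^l\ \ge\ h(p)+r-\delta\Delta. \tag{3}$$
This proves the first property when $\delta\le r/\Delta$.

Now let $y^k\notin Z$ and put $\xi=f(y^k,w^k)+rAu^k$. Then $u^k\cdot\xi\ge r$, and $|\xi|$ is bounded independently of $k$ and $\delta$. Suppose that a unit vector $p$ satisfies $p\cdot(x^k-x^l)\ge0$ for all $l$. By (3),
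$$h(p)+r\,p\cdot u^k\ \ge\ p\cdot x^k\ \ge\ h(p)+r-\delta\Delta.$$
Thus $|p-u^k|^2\le2\delta\Delta/r$. For small $\delta$ we obtain $p\cdot\xi\ge r-|p-u^k|\,|\xi|\ge0$.

By Farkas' lemma, $\xi=\sum_la_{kl}(x^k-x^l)$ with $a_{kl}\ge0$. These coefficients define row $k$ of $\Lambda$. The remaining rows are set to zero. ∎

### B. Converse theorem on a compact domain

Let $g(s)=0$ for $s\le0$, and $g(s)=\int_0^se^{-1/t}dt$ for $s>0$. This function is convex and $C^\infty$. It satisfies $0\le g'\le1$, and all its higher derivatives are bounded.

**Theorem 1.** *Let $K$ be the core of (2) for $\mathcal D$ and $\mathcal X_f$.*

*(a) Let $V$ be $C^1$ and quasiconvex. Suppose that $V\le0$ on $\mathcal X_f$, and that $\dot V<0$ at every $(x,w)\in\mathcal D\times\mathcal W$ with $V(x)>0$. Then $V\le0$ on $K$.*

*(b) There is a convex $C^\infty$ function*
$$V(x)=\sum_{j\ge1}\lambda_j\,g(p_j\cdot x-b_j),\qquad |p_j|=1,\quad0\le\lambda_j\le2^{-j}, \tag{4}$$
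*whose zero set in $\mathcal D$ is $K$, and which satisfies $\dot V<0$ on $(\mathcal D\setminus K)\times\mathcal W$. Its partial sums have the same two properties, with $K$ replaced by compact convex sets $C_j$ that decrease to $K$.*

*(c) The set $K$ is outflowing relative to $\mathcal X_f$.*

*Proof.* (a) Fix $\delta>0$. Suppose that for arbitrarily small $\varepsilon$ some $\varepsilon$-steady state has $\max_kV(x^k)>\delta$. For small $\varepsilon$ a maximizing node cannot be anchored. Lemma 1 then gives
$$\nabla V(x^k)\cdot f(x^k,w^k)\ge-\varepsilon|\nabla V(x^k)|.$$
A limit point $(x,w)\in\mathcal D\times\mathcal W$ has $V\ge\delta$ and $\dot V\ge0$, which is a contradiction. Hence the closed convex set $\{V\le\delta\}$ contains some $K_\varepsilon$. Since $\delta$ is arbitrary, (a) follows.

We prove (b) and (c) in three steps.

*Step 1: successive cuts.* Call a pair $(p,b)$ with $p\ne0$ a *cut* of a set $C\subseteq\mathcal D$ if

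- $p\cdot x<b$ on $\mathcal X_f$, and
- $p\cdot f(x,w)<0$ for all $w\in\mathcal W$ and all $x\in C$ with $p\cdot x\ge b$.

List the rational pairs with $p\ne0$ in a sequence in which each occurs infinitely often. Rescale them to pairs $(p_j,b_j)$ with $|p_j|=1$. Set $C_0=\mathcal D$. If $(p_j,b_j)$ is a cut of $C_{j-1}$, set $C_j=C_{j-1}\cap\{p_j\cdot x\le b_j\}$. Otherwise set $C_j=C_{j-1}$. The compact convex set $C_\infty=\bigcap_jC_j$ contains $\mathcal X_f$.

We claim that $C_\infty$ is outflowing relative to $\mathcal X_f$. Fix $p\ne0$, and let $\bar x$ maximize $p\cdot x$ on $C_\infty$, with value $b$. Suppose that no maximizer lies in $\mathcal X_f$. Choose rational pairs $(q_m,\beta_m)\to(p,b)$ with $q_m\cdot\bar x>\beta_m$. For large $m$ we have $q_m\cdot x<\beta_m$ on $\mathcal X_f$.

The pair $(q_m,\beta_m)$ is examined at some stage later than $m$. It is not a cut at that stage, because $\bar x$ is never removed. Therefore there are $x_m\in C_m$ and $w_m\in\mathcal W$ with
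$$q_m\cdot x_m\ge\beta_m,\qquad q_m\cdot f(x_m,w_m)\ge0.$$
A limit point $(y,w)$ satisfies $y\in C_\infty$, $p\cdot y\ge b$ and $p\cdot f(y,w)\ge0$. This proves the claim.

*Step 2: choice of the weights.* Let
$$h_j(x,w)=g'(p_j\cdot x-b_j)\,p_j\cdot f(x,w),\qquad H_j=\sum_{i\le j}\lambda_ih_i,\qquad H_0=0.$$
We choose the weights inductively so that $H_j=0$ on $C_j\times\mathcal W$, $H_j<0$ on $(\mathcal D\setminus C_j)\times\mathcal W$, and
$$H_j\le(1-2^{-j})H_{j-1}\quad\text{on }\mathcal D\times\mathcal W. \tag{5}$$

If no cut is made at stage $j$, take $\lambda_j=0$. Otherwise consider the compact set
$$B_j=\{(x,w)\in\mathcal D\times\mathcal W:\ p_j\cdot x\ge b_j,\ \ p_j\cdot f(x,w)\ge0\}.$$
It is disjoint from $C_{j-1}\times\mathcal W$, so $H_{j-1}$ is bounded above on $B_j$ by a negative constant. Choose $\lambda_j\in(0,2^{-j}]$ with $\lambda_jh_j\le-2^{-j}H_{j-1}$ on $B_j$. Outside $B_j$ we have $h_j\le0$, so (5) holds everywhere.

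By (5), $H_j<0$ outside $C_{j-1}$. On $C_{j-1}\setminus C_j$ we have $H_j=\lambda_jh_j<0$, and on $C_j$ we have $H_j=0$. This completes the induction.

The series (4) vanishes on $\mathcal X_f$, and its differentiated series of every order converge uniformly. It therefore defines a convex $C^\infty$ function, whose zero set in $\mathcal D$ is $C_\infty$. If $x\in\mathcal D\setminus C_j$, then (5) gives
$$\dot V\le H_j(x,w)\prod_{i>j}(1-2^{-i})<0.$$

*Step 3: identification of the limit.* Part (a), applied to this $V$, gives $K\subseteq C_\infty$. Conversely, apply Lemma 2 with $C=C_\infty$, $Z=\mathcal X_f$ and $A=I$. By uniform continuity of $f$ on compact sets, the resulting network is an $\varepsilon$-steady state once $r$ is small. Its convex hull contains $C_\infty$. Thus $C_\infty\subseteq K_\varepsilon$ for all $\varepsilon$, and $C_\infty=K$. ∎

*Remark.* For an undisturbed system with equilibrium $0$, take $\mathcal X_f=\{0\}$. Theorem 1 says that a strict convex Lyapunov function exists on $\mathcal D$ if and only if $K=\{0\}$. For later use, note that (4) satisfies $|\nabla V|\le1$, and that its higher derivatives have bounds independent of the system.

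### C. Input-to-State Stability

An *ISS-Lyapunov function* for $\dot x=f(x)+\eta$ is a $C^1$ function with $\psi_1(|x|)\le V(x)\le\psi_2(|x|)$ and
$$|x|\ge\chi(|\eta|)\ \Longrightarrow\ \dot V\le-\psi(|x|),$$
where $\psi_1,\psi_2,\chi\in\mathcal K_\infty$ and $\psi\in\mathcal K$. Property (iii) below is a form of the scalable ISS of [14].

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R^d$ be continuous, with $f(0)=0$. The following are equivalent.*

*(i) The system $\dot x=f(x)+\eta$ has a convex $C^\infty$ ISS-Lyapunov function.*

*(ii) It has a quasiconvex ISS-Lyapunov function.*

*(iii) There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for every Laplacian of every size, all solutions of $\dot x^k=f(x^k)-(\Lambda x)^k+\eta^k$ satisfy*
$$\max_k|x^k(t)|\le\beta\big(\max_k|x^k(0)|,t\big)+\gamma\big(\max_k\|\eta^k\|_{\mathcal L_\infty}\big).$$

*(iv) There is $\gamma\in\mathcal K_\infty$ such that, for every Laplacian of every size and all $x^1,\dots,x^N$,*
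$$\max_k|x^k|\le\gamma\Big(\max_k\big|(\Lambda x)^k-f(x^k)\big|\Big). \tag{6}$$

*Proof.* Clearly (i) implies (ii).

Assume (ii), and let $U(t)=\max_kV(x^k(t))$. At almost every time, $\dot U$ equals the derivative of $V(x^k)$ for a maximizing $k$. By Lemma 1, $\dot U\le-\psi(\psi_2^{-1}(U))$ whenever $U\ge\psi_2(\chi(\max_k\|\eta^k\|_{\mathcal L_\infty}))$. This inequality does not involve the network, so the usual comparison argument [4] gives (iii).

Applying (iii) to constant solutions gives (iv).

Assume (iv). For $j\in\mathbb Z$, define $r_j$ by $\gamma(2r_j)=2^{j-1}$. Apply Theorem 1 with
$$\mathcal D_j=\{|x|\le2^{j+1}\},\qquad\mathcal W_j=\{|\eta|\le r_j\},\qquad\mathcal X_f=\{0\}.$$
For small $\varepsilon$, every node of an $\varepsilon$-steady state satisfies $|(\Lambda x)^k-f(x^k)|\le2r_j$. This includes the anchored nodes, whose rows are zero. By (6), the core lies in $\{|x|\le2^{j-1}\}$.

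Let $V_j$ be the corresponding function (4). Then $\dot V_j\le0$ on $\mathcal D_j\times\mathcal W_j$. On the shell $\mathcal A_j=\{2^j\le|x|\le2^{j+1}\}$ we have $V_j>0$, and $\dot V_j\le-\mu_j<0$ for $|\eta|\le r_j$. One-node networks show that $V_j$ vanishes on $\{x\in\mathcal D_j:|f(x)|\le r_j\}$. These sets eventually contain any given compact set as $j\to+\infty$.

Put $L_j=r_j+\max_{\mathcal A_j}|f|$. Starting from $c_0=1$, choose positive numbers $c_j$ recursively in both directions so that
$$c_{j-1}\le c_j\min\Big\{\frac12,\frac{\mu_j}{4L_j}\Big\}\ \text{ for all }j,\qquad c_j\mu_j\ge1\ \text{ for }j\ge1.$$
Let $V=\sum_jc_jV_j$. The sum is locally finite as $j\to+\infty$, and converges locally uniformly with all derivatives as $j\to-\infty$. Thus $V$ is smooth, convex and positive definite, and hence radially unbounded.

Suppose that $x\in\mathcal A_j$ and $|x|\ge4\gamma(2|\eta|)$. Then $|\eta|\le r_j$. The terms with index above $j$ have nonpositive derivative, so
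$$\dot V\le-c_j\mu_j+L_j\sum_{i<j}c_i\le-\tfrac12c_j\mu_j.$$
The numbers $c_j\mu_j$ are bounded away from zero on each range $j\ge j_0$. The right-hand side is therefore at most $-\psi(|x|)$ for some $\psi\in\mathcal K$. This proves (i). ∎

**Corollary 1.** *For $f$ as in Theorem 2, there is a convex positive definite $C^1$ function with $\nabla V\cdot f<0$ on $\mathbb R^d\setminus\{0\}$ if and only if $\lambda f$ satisfies (iv) for some continuous function $\lambda>0$.*

*Proof.* Sufficiency follows from Theorem 2 with $\eta=0$. For necessity, let $\mu=-\nabla V\cdot f/|\nabla V|$. Set $\lambda=1$ on the unit ball and $\lambda=1+(|x|-1)/\mu$ outside it. The function $\lambda\mu$ is continuous and positive away from $0$, and tends to infinity. Hence $\lambda\mu\ge\alpha(|x|)$ for some $\alpha\in\mathcal K_\infty$.

At a node maximizing $V$, Lemma 1 gives $\alpha(|x^k|)\le|(\Lambda x)^k-(\lambda f)(x^k)|$. Since $V$ lies between two $\mathcal K_\infty$ functions of $|x|$, this yields (6) for $\lambda f$. ∎

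## IV. Robustness Measure of Transient Stability

We return to the swing equation (1). Given $\rho$, fix any $B\ge\max_i\overline\omega_i$ such that $d_iB\ge|\eta_i-G_i(\theta,v)|$ for all $i$ and $v$, all $\theta\in\mathcal P$ and all $\|\eta\|\le\rho$. Cores are taken in the domain
$$\mathcal D=\mathcal P\times[-B-1,B+1]^n.$$

### A. The best convex certificate

**Definition 3.** A *witness* consists of a Laplacian $\Lambda$, parameters $v^k$ and angles $\theta^k\in\mathcal P$, such that at least one of the states $x^k=(\theta^k,(\Lambda\theta)^k)$ is not in $\operatorname{int}\mathcal S$. Its *size* is $\max_k\|\eta^k\|$, where
$$\eta^k=M(\Lambda^2\theta)^k+D(\Lambda\theta)^k+G(\theta^k,v^k). \tag{7}$$

A witness is an exact steady state of a network of copies of (1).

**Theorem 3.** *(a) A convex certificate of level $\rho$ exists for $\mathcal X_f$ if and only if $K\subset\operatorname{int}\mathcal S$. In that case there is one of the form*
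$$V(x)=\mu|x|^2+\sum_{j=1}^J\lambda_j\,g(p_j\cdot x-b_j)-\ell,\qquad\mu,\ell>0,\quad\lambda_j\ge0. \tag{8}$$

*(b) The convex margin $\overline\eta_{\rm cvx}$ equals the infimum of the sizes of all witnesses.*

*Proof.* (a) Necessity is Theorem 1(a). Conversely, if $K\subset\operatorname{int}\mathcal S$, then some $C_j$ lies in $\operatorname{int}\mathcal S$. Let $V_0$ be the corresponding partial sum of (4), plus
$$c\sum_i\big[g(\omega_i-B)+g(-\omega_i-B)\big].$$

If $\theta\in\mathcal P$ and $|\omega_i|>B$, then $\frac{d}{dt}|\omega_i|\le-(d_i/m_i)(|\omega_i|-B)$. The added terms therefore vanish on $\mathcal S$ and have nonpositive derivative on $\mathcal P\times\mathbb R^n$. Where $\max_i|\omega_i|\ge B+1$, their derivative is at most $-c\,c_0|\omega|$ for a constant $c_0>0$, while that of the partial sum is $O(|\omega|)$. For large $c$ we get $\dot V_0\le-1$ there.

Choose $\delta>0$ with $2\delta<\min_{\partial\mathcal S}V_0$. By convexity, $\{V_0\le2\delta\}\subset\operatorname{int}\mathcal S$. By compactness of $\mathcal D$ and the previous estimate, $\dot V_0$ is bounded above by a negative constant on $\{\theta\in\mathcal P,\ V_0\ge\delta\}$. The derivative of $|x|^2$ is bounded above on $\mathcal P\times\mathbb R^n$, because $D$ is positive.

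Set $V=V_0+\mu|x|^2-2\delta$, with $\mu|x|^2\le\delta$ on $\mathcal S$. Then $V<0$ on $\mathcal X_f$, and $V>0$ implies $V_0>\delta$. Hence $V$ is a certificate for small $\mu$.

(b) Suppose that there are a certificate of level $\rho$ and a witness of size at most $\rho$. At a node maximizing $V$ we have $V>0$, and Lemma 1 gives $\dot V\ge0$. This is impossible, so $\overline\eta_{\rm cvx}$ is at most the infimum.

Now let $\rho>\overline\eta_{\rm cvx}$. By (a), the core for $\mathcal X_f=\{0\}$ is not contained in $\operatorname{int}\mathcal S$. By Theorem 1(c) it is outflowing relative to $\{0\}$. Since $0$ is an equilibrium, it is also outflowing relative to the empty set.

Use the scalar product with quadratic form $|\theta|^2+|\omega-\theta|^2$, and the map
$$A(\theta,\omega)=(\omega,\,2\omega-2\theta).$$
They satisfy the hypothesis of Lemma 2, since
$$\theta\cdot\omega+(\omega-\theta)\cdot(\omega-2\theta)=|\theta|^2+|\omega-\theta|^2.$$
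We obtain nodes $x^k=(\theta^k,\omega^k)=y^k+ru^k$ with $y^k\in K$ and
$$(\Lambda x)^k=f(y^k,w^k)+rAu^k,\qquad w^k=(v^k,\eta^k),\quad\|\eta^k\|\le\rho.$$
The angle component of this equation is exactly $\Lambda\theta=\omega$.

Let $t\le1$ be the largest number with $t\theta^k\in\mathcal P$ for all $k$. Then $t\to1$ as $r\to0$. If $t<1$, some $t\theta^k$ lies on $\partial\mathcal P$. If $t=1$, some $x^k$ is outside $\operatorname{int}\mathcal S$, because the convex hull of the nodes contains $K$. In both cases the angles $t\theta^k$ form a witness.

Write $y^k_\theta$ for the angle component of $y^k$. The frequency component of the equation shows that the disturbances (7) of this witness are
$$t\eta^k+G(t\theta^k,v^k)-t\,G(y^k_\theta,v^k)+O(r).$$
By uniform continuity, their norms are at most $\rho+o(1)$ as $r\to0$, uniformly in $k$. Hence the infimum is at most $\rho$. ∎

Like the functions of [1], the function (8) is a quadratic plus convex functions of single linear outputs. Once these outputs may be chosen freely, that form certifies everything a convex function can.

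### B. Linear and sector models

**Theorem 4.** *If $G(\theta,v)=L(v)\theta$, then $\overline\eta_{\rm cvx}=\overline\eta_*$.*

*Proof.* Otherwise Theorem 3 gives a witness of size $\rho<\rho'<\overline\eta_*$. Let $R\subseteq\mathcal S$ be the closed convex hull of the states reachable from $0$ at level $\rho'$. For fixed signals $v$ and $\eta$ the flow is affine, so $R$ is invariant at level $\rho'$. Every angle path from rest with small $C^2$ norm is produced by a small disturbance, so $0\in\operatorname{int}R$.

Let $t$ be the least number such that $tR$ contains all nodes of the witness. Then $t\ge1$, and by linearity $tR$ is invariant at level $\rho'$. Take a supporting hyperplane of $tR$ through a node, with outer normal $p=(p_\theta,p_\omega)\ne0$. Let $\mathcal I$ be the set of nodes on it.

Fix $k\in\mathcal I$. Start a trajectory at $x^k$ with constant inputs $v^k$ and $\eta^k+\zeta$, where $\|\zeta\|\le\rho'-\rho$. Invariance gives
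$$p\cdot(\Lambda x)^k+p_\omega\cdot M^{-1}\zeta\le0.$$
All terms of $p\cdot(\Lambda x)^k=\sum_la_{kl}\,p\cdot(x^k-x^l)$ are nonnegative. It follows that $p_\omega=0$, that $p_\theta\cdot\omega^k=0$, and that $a_{kl}=0$ for $l\notin\mathcal I$.

These facts hold for every $k\in\mathcal I$, so $p_\theta\cdot(\Lambda\omega)^k=0$. Along the trajectory, $p_\theta\cdot\theta$ thus has initial derivative zero and initial second derivative $p_\theta\cdot M^{-1}\zeta$. We can choose $\zeta$ to make the latter positive. The trajectory then leaves $tR$, which is a contradiction. ∎

### C. Loss of inertia

When $M=\tau D$, equation (7) involves $\Lambda$ only through $\tau\Lambda^2+\Lambda$. The next lemma absorbs a decrease of $\tau$ into a change of Laplacian. It is a finite-dimensional instance of Bochner subordination [15], and we prove it directly.

**Lemma 3.** *Let $\Lambda$ be a Laplacian and $0<\kappa<1$. There are a Laplacian $\Lambda_1$ and an invertible stochastic matrix $T$ such that $\tilde\Lambda=\sqrt\kappa\,\Lambda+\Lambda_1$ satisfies*
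$$\tilde\Lambda=T\Lambda,\qquad(\tilde\Lambda+I)T=\kappa\Lambda+I,\qquad\|T^{-1}\|_\infty\le c_\kappa:=\frac2{\sqrt\kappa}-1.$$
*If row $k$ of $\Lambda$ is zero, then row $k$ of $T$ is row $k$ of $I$.*

*Proof.* Let $J=(I+2\kappa\Lambda)^{-1}$. Write $1-\sqrt{1-z}=\sum_{j\ge1}\alpha_jz^j$, where all $\alpha_j>0$. The matrix
$$\Pi=\frac1{1-\sqrt\kappa}\sum_{j\ge1}\alpha_j(1-\kappa)^jJ^{2j-1}$$
is stochastic, so $\Lambda_1=\frac12(\kappa^{-1/2}-1)(I-\Pi)$ is a Laplacian. With this choice,
$$2\tilde\Lambda+I=\kappa^{-1/2}J^{-1}\Big(I-\sum_j\alpha_j(1-\kappa)^jJ^{2j}\Big).$$
Squaring gives $(2\tilde\Lambda+I)^2=\kappa^{-1}\big(J^{-2}-(1-\kappa)I\big)$, which is
$$\tilde\Lambda^2+\tilde\Lambda=\kappa\Lambda^2+\Lambda.$$
Thus $T=(\tilde\Lambda+I)^{-1}(\kappa\Lambda+I)$ satisfies both identities.

The definition of $\tilde\Lambda$ also gives
$$\kappa\Lambda+I=\sqrt\kappa\,(\tilde\Lambda+I)+(1-\sqrt\kappa)\,\tfrac12(I+\Pi).$$
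Multiplying by $(\tilde\Lambda+I)^{-1}$ expresses $T$ as a convex combination of stochastic matrices. Multiplying by $(\kappa\Lambda+I)^{-1}$ gives $\sqrt\kappa\,\|T^{-1}\|_\infty\le2-\sqrt\kappa$. Finally, a zero row of $\Lambda$ yields an identity row of $J$ and $\Pi$, a zero row of $\tilde\Lambda$, and an identity row of $T$. ∎

**Theorem 5.** *Let $M=\tau D$ with $\tau>0$, and let $0<\kappa<1$. Given a nonempty compact set $\mathcal X_f$, define*
$$\mathcal X_f'=\big\{(\theta,0),\ (\theta,\sqrt\kappa\,\omega)\ :\ (\theta,\omega)\in\mathcal X_f\big\}.$$
*Suppose that (1) with inertia $M$ has a convex certificate of level $\rho$ for $\mathcal X_f'$ and the constraints $\mathcal P\times\Omega$. Then (1) with inertia $\kappa M$ has a convex certificate of level $\rho$ for $\mathcal X_f$ and the constraints $\mathcal P\times c_\kappa\Omega$.*

*Proof.* Rescale time so that $\tau=1$. Use the same domain $\mathcal D$ for both systems, with $B\ge c_\kappa\max_i\overline\omega_i$. All constants in $O(\varepsilon)$ below are independent of the network.

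Take an $\varepsilon$-steady state for inertia $\kappa M$ and $\mathcal X_f$. Split its list of frequencies as $\omega=\omega_F+\omega_A$, supported on the free and the anchored nodes respectively. Then $\Lambda\theta=\omega_F+O(\varepsilon)$ at all nodes. At the free nodes,
$$\big((\kappa\Lambda+I)\omega\big)^k=D^{-1}\big(\eta^k-G(\theta^k,v^k)\big)+O(\varepsilon). \tag{9}$$

We build a second network using Lemma 3.

- Node $k$ receives the state $(\theta^k,(T\omega_F)^k)$. For an anchored node this is $(\theta^k,0)$.
- Each anchored node receives an anchored duplicate with state $(\theta^k,\sqrt\kappa\,\omega^k)$.
- The links are those of $\tilde\Lambda=\sqrt\kappa\Lambda+\Lambda_1$, except that each link of $\sqrt\kappa\Lambda$ ending at an anchored node is redirected to its duplicate.

All new states are within $O(\varepsilon)$ of $\mathcal D$, because $T$ is stochastic. The anchored ones are within $\varepsilon$ of $\mathcal X_f'$.

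At a free node, the new Laplacian applied to the angles gives
$$(T\Lambda\theta)^k=(T\omega_F)^k+O(\varepsilon).$$
Applied to the frequencies it gives $(\tilde\Lambda T\omega_F)^k+\kappa(\Lambda\omega_A)^k$, where the last term comes from the redirected links. Adding the node's own frequency yields
$$\big((\tilde\Lambda+I)T\omega_F\big)^k+\kappa(\Lambda\omega_A)^k=\big((\kappa\Lambda+I)\omega\big)^k.$$
By (9), the new network is an $O(\varepsilon)$-steady state for inertia $M$ and $\mathcal X_f'$.

By Theorem 3(a), there is $s<1$ such that all its nodes lie in $s(\mathcal P\times\Omega)$ when $\varepsilon$ is small. Hence $\theta^k\in s\mathcal P$. The bound on $T^{-1}$ gives $\omega^k\in sc_\kappa\Omega$ at free nodes. The duplicates give the same at anchored nodes, since $\kappa^{-1/2}\le c_\kappa$.

The core for inertia $\kappa M$ therefore lies in $s(\mathcal P\times c_\kappa\Omega)$. Theorem 3(a) supplies the certificate. ∎

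**Corollary 2.** *If $M=\tau D$ and $0<\kappa<1$, then*
$$\overline\eta_{\rm cvx}(\kappa M;\ \mathcal P\times c_\kappa\Omega)\ \ge\ \overline\eta_{\rm cvx}(M;\ \mathcal P\times\Omega).$$
*For linear models the same inequality holds for $\overline\eta_*$. Moreover, if the states reachable from $0$ at level $\rho>0$ form a bounded set for a linear model with inertia $M$, then the worst-case peak of every line angle is no larger with inertia $\kappa M$.*

*Proof.* Use Theorem 5 with $\mathcal X_f=\{0\}$, and then Theorem 4. For the last claim, let $\mathcal P$ be the closed convex hull of the angles reachable with inertia $M$, and take $\Omega$ large. The inequality shows that the angles reachable with inertia $\kappa M$ lie in $\mathcal P$ at every level below $\rho$. By homogeneity this also holds at level $\rho$. ∎

*Remark.* Theorem 5 compares fault-cleared states of equal kinetic energy. It does not compare equal clearing times, since a lighter machine accelerates more during a fault. We make no claim for nonuniform ratios $m_i/d_i$, for models with governor lag, or for the true margin of the sinusoidal model.

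## V. A Two-Machine Example

We now show that Theorem 4 fails, by an unbounded factor, for sinusoidal power flow. Consider an unloaded lossless system in which a heavy machine is connected to the infinite bus through a light one:
$$\begin{aligned}\ddot\theta_1+\dot\theta_1+\sin(\theta_1-\theta_2)&=\eta_1,\\ h^2\ddot\theta_2+h\dot\theta_2+\sin(\theta_2-\theta_1)+2\sin\theta_2&=\eta_2.\end{aligned} \tag{10}$$
The constraints are $|\theta_1-\theta_2|\le\pi/2$, $|\theta_2|\le\pi/2$ and $|\omega_i|\le1$. Disturbances are measured relative to damping, by $\|\eta\|=\max\{|\eta_1|,|\eta_2|/h\}$.

**Proposition 1.** *There are constants $c,C>0$ such that, for all sufficiently small $h>0$, system (10) has $\overline\eta_*\ge c$ and $\overline\eta_{\rm cvx}\le Ch^{1/3}$.*

*Proof.* Write $2+e^{ia}=\Gamma(a)e^{i\varphi(a)}$. Then
$$\Gamma(a)=3+O(a^2),\qquad\varphi(a)=\frac a3-\frac{a^3}{81}+O(a^5),$$
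and the electrical power of machine 2 is $\Gamma(\theta_1)\sin(\theta_2-\varphi(\theta_1))$.

*Convex margin.* Take three nodes with angle vectors
$$(0,0),\qquad\big(2a,\varphi(2a)\big),\qquad\big(a,\tfrac12\varphi(2a)+h\big).$$
Set $a_{31}=a_{32}=1/(2h)$, and let all other weights be zero. The third node has $(\Lambda\theta)^3=(0,1)$ and $(\Lambda^2\theta)^3=(0,1/h)$. For small $a$ and $h$, this is a witness.

The second component of (7) vanishes at the first two nodes. At the third node it equals
$$2h+\Gamma(a)\sin\Big(h-\frac{a^3}{27}+O(a^5)\Big).$$
This is positive at $a=0$ and equals $-\frac{19}9h+o(h)$ at $a=4h^{1/3}$. Choose a zero between these values. The first component of (7) is $\sin(\theta_1-\theta_2)=O(h^{1/3})$ at every node. Theorem 3(b) gives $\overline\eta_{\rm cvx}\le Ch^{1/3}$.

*True margin.* Along a trajectory from $0$ at level $\rho\le1$, put $u=(\theta_2-\varphi(\theta_1))/h$. Let $\alpha$ and $\beta$ be the suprema over $[0,t]$ of $|\theta_1|+|\dot\theta_1|$ and $|u|+|h\dot u|$, respectively. While $\alpha,\beta\le1$, system (10) gives
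$$\ddot\theta_1+\dot\theta_1+\tfrac23\theta_1=O(\rho+\alpha^3+h\beta),$$
$$h^2\ddot u+h\dot u+3u=\frac{\eta_2}h-\varphi'\dot\theta_1-h\big(\varphi''\dot\theta_1^2+\varphi'\ddot\theta_1\big)+3u-\Gamma\,\frac{\sin hu}h=O(\rho+\alpha+h\beta).$$

Both left-hand sides are stable linear operators, and the second is independent of $h$ in the time $t/h$. The initial data are zero. Hence, for a constant $C_1\ge1$ independent of $h$ and $t$,
$$\alpha\le C_1(\rho+\alpha^3+h\beta),\qquad\beta\le C_1(\rho+\alpha+h\beta).$$
If $h\le1/(8C_1^2)$ and $\alpha^2\le1/(4C_1)$, these inequalities imply $\alpha\le3C_1\rho$ and $\beta\le8C_1^2\rho$.

By continuity in $t$, the bounds persist for all time when $\rho$ is below a constant independent of $h$. Since $\theta_2=\varphi(\theta_1)+hu$, all angles and frequencies are $O(\rho)$. Thus $\overline\eta_*\ge c$. ∎

The true trajectories stay close to the curve $\theta_2=\varphi(\theta_1)$. A convex certificate must also accommodate the chords of this curve, where the light machine is far from power balance.

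## VI. Conclusion

We characterized the existence of convex Lyapunov functions through the steady states of networks of copies, both on compact convex domains and for global ISS with additive inputs. For the swing equations, this gives an exact formula for the best robustness measure available to the convex certificates of Definition 2. The measure is exact for linear and sector models and can be arbitrarily conservative for sinusoidal coupling. When inertia is proportional to damping, it survives a uniform loss of inertia, at an explicit cost in the frequency limits.

We have not bounded the number of nodes in a near-optimal witness or the number of terms in (8), so these results do not give a polynomial-time algorithm. Each certificate and each witness does, however, give a rigorous bound on $\overline\eta_{\rm cvx}$, and there is no gap between the best bounds of the two kinds.

## References

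[1] L. Aolaritei, D. Lee, T. L. Vu and K. Turitsyn, "A robustness measure of transient stability under operational constraints in power systems," arXiv:1803.02896, 2018.

[2] T. L. Vu and K. Turitsyn, "Lyapunov functions family approach to transient stability assessment," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[3] D. Lee, L. Aolaritei, T. L. Vu and K. Turitsyn, "Robustness against disturbances in power systems under frequency constraints," arXiv:1803.00817, 2018.

[4] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Syst. Control Lett.*, vol. 24, 1995.

[5] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Syst. Control Lett.*, vol. 13, 1989.

[6] A. A. Ahmadi and R. M. Jungers, "SOS-convex Lyapunov functions and stability of difference inclusions," preprint, 2018.

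[7] W. Jongeneel and R. Schwan, "On continuation and convex Lyapunov functions," arXiv:2301.05932, 2023.

[8] M. Pirani, J. W. Simpson-Porco and B. Fidan, "System-theoretic performance metrics for low-inertia stability of power networks," arXiv:1703.02646, 2017.

[9] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: bridging the theory-practice gap," arXiv:1905.06948, 2019.

[10] H. F. Weinberger, "Invariant sets for weakly coupled parabolic and elliptic systems," *Rend. Mat.*, vol. 8, 1975.

[11] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[12] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, 1967.

[14] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

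[15] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
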